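# CORRELATION COSTS NEURONS: THE FIXED POINTS OF PHYSICAL MIXTURES IN THE HOPFIELD-RBM DUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A majority vote of random patterns carries a label: the restricted Boltzmann machine (RBM) dual to the Hopfield model returns its constituents on the hidden layer, and supervised contrastive divergence leaves the weights in place. Physical mixtures are added before they are reduced to signs, and their $K$ sources have a nontrivial Gram matrix $G$. We ask whether any weights do the same for them, and how many neurons this takes. At zero temperature, cancelling the update on average over label sets is cheap: $N\gg K$ neurons suffice, with weights whose Gram matrix is proportional to $G^{1/3}$. Returning the labels is expensive. For all label sets together we prove a sharp threshold at $N=\exp(D+o(K))$, where $D=\frac12\ln\det G+\frac K2\ln(\operatorname{tr}G^{-1}/K)$. The same exponent governs the size of the weights and bounds the training time from below, however wide the machine. For mixtures of exactly $L$ extensively correlated sources, the logarithm of the required width is of order $L^2\ln(1+K/L^2)$. Orthogonal sources need only $N=O(K)$.

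## 1 INTRODUCTION

Mixture states have accompanied the Hopfield model since its statistical mechanics was first worked out (Amit et al., 1985), and their classification is still being pursued (Gayrard, 2025). Anonymous (2026) puts them to use. In the dual RBM (Barra et al., 2012), the majority of $L$ independent patterns activates the $L$ hidden units that name them, and these units reconstruct the majority. The two phases of one-step contrastive divergence (CD-1) therefore cancel, for each label set separately.

That paper then turns to chords and spectra, encoded as signs of random projections of a sum. It proposes that near-stationarity should carry over to them, and observes that training instead rescales and decorrelates the class averages. This leaves a prior question open. The class averages are one choice among all real matrices: is there any choice that returns the labels of physical mixtures? The difficulty is that one matrix has two jobs. It must write the code that the encoder prescribes, and its transpose must undo the correlations between the sources.

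Several lines of work come close. Stationarity of class averages has been established for single patterns (Leonelli et al., 2021), for their majorities (Anonymous, 2026) and for a modular machine (Agliari et al., 2026). Karakida et al. (2016) describe fixed points of unsupervised contrastive divergence with Gaussian visible units. The projection rule stores correlated patterns (Kanter & Sompolinsky, 1987), but the hidden units of its RBM refer to an orthogonalised basis (Smart & Zilman, 2021). Kafraj et al. (2026) stabilise all $2^K$ hidden states with polynomially many neurons, the visible states being generated by the weights and not prescribed. For orthogonal sources the estimator of Plan & Vershynin (2013) already solves our problem. We know of no earlier lower bound of the present kind over all weight matrices.

We prove three results. **(i)** Among linear transforms of the projected sources, the limiting mean update has exactly one zero, and it replaces $G$ by its cube root (Theorem 1). **(ii)** Returning every label requires an exponential number of neurons, and we determine the exponent (Theorem 2). **(iii)** We determine, up to constants in the exponent, how this cost grows with the mixture order (Theorem 3). The proof of (ii) reduces the problem to an approximate form of frame scaling (Kutyniok et al., 2013). The exponent is then a relative entropy, as in the sample-size law for importance sampling of Chatterjee & Diaconis (2018). All proofs are in Appendix A.

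## 2 The mixtures, the machine and the cube root

Let $G$ be the Gram matrix of $K$ sources in the metric of the encoder. We assume throughout that, for a fixed $\Lambda\ge1$,

$$G_{\mu\mu}=1,\qquad \Lambda^{-1}I\preceq G\preceq\Lambda I. \tag{1}$$

Projecting the sources on $N$ Gaussian directions gives a matrix $\Phi\in\mathbb R^{N\times K}$ with independent rows $\phi_i\sim\mathcal N(0,G)$. A label set $A\subseteq\{1,\dots,K\}$ of order $L=|A|\ge1$ has visible configuration and label

$$\sigma(A):=\operatorname{sign}(\Phi\mathbf 1_A),\qquad a(A):=\mathbf 1_A/\sqrt L. \tag{2}$$

The hidden layer is clamped to $\sqrt N\,a(A)$. At a given order, another label amplitude only rescales the weights.

Let $W\in\mathbb R^{N\times K}$ have rows $w_i$. We take the supervised CD-1 step of Anonymous (2026) at zero temperature and on clean data, so that only the effect of $G$ remains. It is $W\leftarrow W+\epsilon\,\Delta(A)$, with

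$$\Delta(A):=\sigma(A)\,a(A)^\top-\sigma''\,T^\top,\qquad \sigma'':=\operatorname{sign}(W\mathbf 1_A),\qquad T:=W^\top\sigma''/N. \tag{3}$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathbb E_A$ for the uniform average over sets of order $L$. Limits are taken as $K\to\infty$, and "with high probability" refers to $\Phi$.

**Theorem 1** (Fixed point in mean). *Let $L\to\infty$, $L=o(\sqrt K)$ and $N/K\to\infty$. Let $W=\Phi M$, with $M$ deterministic and $\|M\|,\|M^{-1}\|$ bounded. Put $X:=M^\top GM$ and $\bar x:=\operatorname{tr}X/K$. Then*

$$\mathbb E_\Phi\Big\|K\,\mathbb E_A\Delta(A)-\sqrt{\tfrac2\pi}\,\Phi\Big(I-\sqrt{\tfrac2\pi}\,\frac{MX}{\bar x}\Big)\Big\|_F^2=o(NK). \tag{4}$$

*The matrix in parentheses vanishes if and only if*

$$M=\sqrt{\tfrac\pi2}\;\frac{\operatorname{tr}G^{1/3}}{K}\;G^{-1/3}. \tag{5}$$

Each phase alone has squared norm of order $NK$ in (4), so at (5) the two cancel to leading order. The Gram matrix $X$ of the weights is then proportional to $G^{1/3}$.

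*Remark 1.* The cancellation takes place between different label sets. Under (5) the expected read-out of $\sigma(A)$ is proportional to $G^{2/3}\mathbf 1_A$, which is not the label. For independent patterns and their majorities, stationarity in mean and the return of the label come together. Correlation separates them.

## 3 Labels that come back

**Definition 1.** Let $0\le\delta<1$. A matrix $W$ is a *$\delta$-code at order $L$* if, for every $A$ of order $L$,

$$\sigma_i(A)\,w_i\cdot\mathbf 1_A>0\quad\text{for all }i,\qquad |Z(A)-a(A)|\le\delta,\quad Z(A):=W^\top\sigma(A)/N. \tag{6}$$

It is a *complete $\delta$-code* if this holds at every order.

This is stationarity item by item. When no field vanishes, (6) holds exactly when every row of every $\Delta(A)$ has norm at most $\delta$. Indeed $T\cdot a\ge0$, so a row with $\sigma''_i\ne\sigma_i$ has norm $|a+T|\ge1$, while $\sigma''=\sigma$ gives $T=Z$.

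For $G=I$, the matrix $\sqrt{\pi/2}\,\Phi$ is a complete $\delta$-code with high probability once $N\ge CK/\delta^2$, by sub-Gaussian concentration and a union bound (compare Plan & Vershynin, 2013). For general $G$ the relevant quantity is

$$D(G):=\frac12\ln\det G+\frac K2\ln\frac{\operatorname{tr}G^{-1}}K. \tag{7}$$

It compares the arithmetic and geometric means of the eigenvalues of $G^{-1}$, as does the sphericity statistic of Mauchly (1940). It is positive unless $G=I$.

**Theorem 2** (Sharp threshold). *Fix $\varepsilon>0$.*

*(i) For every fixed $\delta>0$, if $N\ge e^{D(G)+\varepsilon K}$, then with high probability there is a complete $\delta$-code with $\|W\|_F^2/(NK)\le e^{D(G)+\varepsilon K}$.*

*(ii) There is $\delta=\delta(\varepsilon,\Lambda)>0$ such that, for any $N=N(K)$, with high probability every complete $\delta$-code satisfies*

$$N\ge e^{D(G)-\varepsilon K}\qquad\text{and}\qquad \frac{\|W\|_F^2}{NK}\ge e^{D(G)-\varepsilon K}. \tag{8}$$

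Part (ii) allows arbitrary real weights, chosen with full knowledge of $\Phi$. Writing the mixtures forces the rows that carry the read-out to point along the corresponding rows of $\Phi$, which leaves one gain per neuron. Reading the labels forces these gains to make the rows isotropic. The directions needed for this occur with frequency about $e^{-D}$.

**Corollary 1** (Training time). *In the setting of Theorem 2(ii), with high probability the following holds for every start $W_0$, every $\epsilon\le1$ and every order of presentation. If (3) reaches a complete $\delta$-code in $n$ steps, then $5n\ge Ke^{D(G)-\varepsilon K}-\|W_0\|_F^2/N$.*

*Remark 2.* The proof of (ii) uses only orders proportional to $K$. It therefore covers every amplitude law asymptotic to a constant times $L^{-1/2}$, including the majority amplitude $c_L$ and the arcsine amplitude $g_L$ of Anonymous (2026).

Shallow mixtures admit a cheaper solution. At a rare neuron, one source outweighs any $L-1$ others. Its weight there can be increased at will without changing what the neuron writes, and such neurons can be reserved for reading. The next theorem shows that, up to constants in the exponent, nothing does better.

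**Theorem 3** (Cost of one order). *Assume also that $\|G-I\|_F^2\ge K/\Lambda$. Let $1\le L\le K/\ln K$ and*

$$R:=L^2\ln(1+K/L^2). \tag{9}$$

*There are $c,C,\delta_0>0$, depending only on $\Lambda$, such that for every fixed $\delta\in(0,\delta_0]$, with high probability a $\delta$-code at order $L$ exists if $N\ge e^{CR}$ and does not exist if $N\le e^{cR}$.*

The required width is thus $K^{\Theta(L^2)}$ at bounded order, and is already exponential at $L=\sqrt K$.

## 4 What the thresholds mean for a dictionary

**Two examples.** If neighbouring sources overlap as $G_{\mu\nu}=\rho^{|\mu-\nu|}$, then $\det G=(1-\rho^2)^{K-1}$ and $\operatorname{tr}G^{-1}/K\to(1+\rho^2)/(1-\rho^2)$. Up to a factor $e^{o(K)}$, the threshold is $N=(1+\rho^2)^{K/2}$.

If the sources are independent random unit vectors in $\mathbb R^d$, with $K/d\to\alpha\in(0,1)$, the Marchenko-Pastur law gives

$$\frac{D(G)}K\to\frac12\Big(\frac1\alpha\ln\frac1{1-\alpha}-1\Big)>0.$$

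The cost is exponential although every pairwise correlation tends to zero.

**Where the cost comes from.** Suppose that the machine wrote with $\Phi$ and read with a second matrix, $\sqrt{\pi/2}\,\Phi G^{-1}$. Its read-out would have mean $a/\sqrt{a^\top Ga}$ and total variance $O(K/N)$. By Lemma 1, its mean-square error over $A$ would vanish for $1\ll L\ll K\ll N$. Our lower bounds use only that mean-square error, so the cost is due to the symmetry of the couplings.

**What is not claimed.** The lower bounds concern exact reconstruction together with Euclidean accuracy of the label. They do not exclude classification by thresholding an inaccurate read-out. Theorem 1 locates a zero of the limiting drift and does not prove convergence to it. The cube root divides weak correlations by three, and Anonymous (2026) reports that training reduces a mean absolute cosine from $0.118$ to between $0.048$ and $0.073$. That experiment has $K=6$ and $L\le3$, so the agreement is only qualitative.

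## 5 Conclusion

The fixed point of the multi-label code splits in two on physical mixtures. Stationarity in mean survives at nearly linear width, after the Gram matrix has been replaced by its cube root. Returning all the labels takes $e^{D(G)+o(K)}$ neurons. This gives a precise value to whitening the sources before the sign is taken.

Three questions remain: the constant in Theorem 3, the basin of attraction of (5), and the effect of noisy prototypes and positive temperature on the thresholds.

## References

E. Agliari, A. Lepre, and E. Roscani. Classifications in modular restricted Boltzmann machines. arXiv:2610.08612, 2026.

D. J. Amit, H. Gutfreund, and H. Sompolinsky. Spin-glass models of neural networks. *Physical Review A*, 32, 1985.

Anonymous. Spurious states are labels: a multi-label code in the Hopfield-RBM duality. Submission to ICLR 2027, 2026.

A. Barra, A. Bernacchia, E. Santucci, and P. Contucci. On the equivalence of Hopfield networks and Boltzmann machines. *Neural Networks*, 34, 2012.

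S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28, 2018.

L. H. Y. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

J. S. Ellenberg and L. Jain. Convergence rates for ordinal embedding. arXiv:1904.12994, 2019.

V. Gayrard. Mixed memories in Hopfield networks. arXiv:2504.04879, 2025.

J. Hájek. Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*, 5, 1960.

M. S. Kafraj, D. Krotov, and P. E. Latham. A biologically plausible dense associative memory with exponential capacity. arXiv:2601.00984, 2026.

I. Kanter and H. Sompolinsky. Associative recall of memory without errors. *Physical Review A*, 35, 1987.

R. Karakida, M. Okada, and S. Amari. Dynamical analysis of contrastive divergence learning: restricted Boltzmann machines with Gaussian visible units. *Neural Networks*, 79, 2016.

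G. Kutyniok, K. A. Okoudjou, F. Philipp, and E. K. Tuley. Scalable frames. *Linear Algebra and its Applications*, 438, 2013.

F. E. Leonelli, E. Agliari, L. Albanese, and A. Barra. On the effective initialisation for restricted Boltzmann machines via duality with Hopfield model. *Neural Networks*, 143, 2021.

K. Matulef, R. O'Donnell, R. Rubinfeld, and R. A. Servedio. Testing halfspaces. *SIAM Journal on Computing*, 39, 2010.

J. W. Mauchly. Significance test for sphericity of a normal $n$-variate distribution. *Annals of Mathematical Statistics*, 11, 1940.

Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Transactions on Information Theory*, 59, 2013.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62, 1967.

D. E. Tyler. Statistical analysis for the angular central Gaussian distribution on the sphere. *Biometrika*, 74, 1987.

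## A PROOFS

We first collect six lemmas and then prove the theorems in order. Constants $c,C>0$ may change from line to line. They depend only on $\Lambda$ and on the parameters declared fixed, and $K$ is large.

Fix an order $L\le K/2$. Let $\Pi$ be the projection on $\mathbf 1^\perp$, and set

$$p:=\frac LK,\qquad s:=\sqrt{\frac{K-L}{K-1}}\in[2^{-1/2},1],\qquad \zeta:=\frac{\Pi\mathbf 1_A}{s\sqrt p},\qquad \psi(t):=\sqrt{\tfrac2\pi}\,e^{-t^2/2}.$$

Then $\mathbb E_A\zeta=0$, $\mathbb E_A\zeta\zeta^\top=\Pi$ and $\Pi a=s\zeta/\sqrt K$. Bessel's inequality gives $|\mathbb E_A[f\zeta]|^2\le\mathbb E_Af^2$ for every real function $f(A)$.

Let $\tilde\zeta$ have independent standardised Bernoulli$(p)$ coordinates, and let $\mathcal G$ be a standard Gaussian variable. We have $\mathbb E|\tilde\zeta_\mu|\le2\sqrt p$ and $\mathbb E|\tilde\zeta_\mu|^3\le\sqrt{2/p}$. Besides the usual concentration inequalities, we use three published facts.

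* The Wasserstein central limit bound (Chen et al., 2011) gives $|\mathbb Ef(b\cdot\tilde\zeta)-\mathbb Ef(|b|\mathcal G)|\le C\|b\|_\infty/\sqrt p$ for every 1-Lipschitz $f$.
* Centred jointly Gaussian variables satisfy $\mathbb P(|U_j|\le u_j\ \forall j)\ge\prod_j\mathbb P(|U_j|\le u_j)$ (Šidák, 1967).
* The direction $\theta$ of an $\mathcal N(0,G)$ vector in $\mathbb R^K$ has the following density relative to the uniform probability $d\theta$ on the sphere (Tyler, 1987):

$$f_G(\theta)=(\det G)^{-1/2}(\theta^\top G^{-1}\theta)^{-K/2}. \tag{10}$$

### A.1 Auxiliary results

**Lemma 1** (Coupling, after Hájek, 1960). *One can couple $\zeta$ and $\tilde\zeta$ so that $\mathbb E(y\cdot\zeta-y\cdot\tilde\zeta)^2\le C|y|^2/\sqrt L$ for all $y\perp\mathbf 1$. Moreover, if $L\to\infty$, $p\to0$ and $X$ is symmetric with bounded norm, then $a^\top Xa-\operatorname{tr}X/K\to0$ in probability.*

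*Proof.* Order the sources at random. Let $A$ consist of the first $L$ and $\tilde A$ of the first $\mathrm{Bin}(K,p)$, and let $\tilde\zeta$ standardise $\mathbf 1_{\tilde A}$. Given its size $d$, the symmetric difference is uniform, and $\mathbb Ed\le\sqrt L$. The sum of $y\perp\mathbf 1$ over it has mean square at most $d|y|^2/K$. The normalisations $s\sqrt p$ and $\sqrt{p(1-p)}$ differ by a factor $1+O(1/K)$, which proves the first claim.

Under the further assumptions, the same coupling gives $\mathbb E|a-\tilde\zeta/\sqrt K|^2\to0$. The variable $\tilde\zeta^\top X\tilde\zeta/K$ has mean $\operatorname{tr}X/K$ and variance $O(1/L)$. □

Call a unit vector $y\perp\mathbf 1$ *$\tau$-flat* if $\sum_\mu y_\mu^2\,\mathbf 1\{|y_\mu|>\tau\sqrt p\}\le\tau$. Part (a) below adapts to label sets the known alignment between the weights of a regular halfspace and its first Fourier coefficients (Matulef et al., 2010).

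**Lemma 2** (Flat rows are rigid). *For every $\kappa\in(0,1)$ there is $\tau>0$ with the following property. Let $1/\tau\le L\le K/2$, let $y$ be $\tau$-flat and let $|t|\le1/\kappa$. Put $\sigma=\operatorname{sign}(t+y\cdot\zeta)$ and $h=\mathbb E_A[\sigma\zeta]$.*

*(a) One has $|h/\psi(t)-y|\le\kappa$.*

*(b) Suppose also that $\sigma=\operatorname{sign}(t'+x\cdot\zeta)$ for a unit vector $x\perp\mathbf 1$, and that either $x$ is $\tau$-flat or $L\ge K/3$. Then $|x-y|\le\kappa$.*

*Proof.* Take a sequence of counterexamples with $\tau\to0$, and pass to subsequences freely. Let $z\perp\mathbf 1$ be any sequence of unit vectors, with $y\cdot z\to\rho$. We claim that

$$(y\cdot\zeta,\ z\cdot\zeta)\Rightarrow(\mathcal G,\ \rho\mathcal G+V), \tag{11}$$

with $V$ centred and independent of $\mathcal G$.

By Lemma 1 and flatness, we may replace the pair by $(U,U')=(b\cdot\tilde\zeta,z\cdot\tilde\zeta)$, where $b$ is $y$ with its coordinates of modulus above $\tau\sqrt p$ deleted. Taylor's formula gives

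$$\mathbb E[\tilde\zeta_\mu e^{i\omega\tilde\zeta_\mu}]=i\omega\,\mathbb Ee^{i\omega\tilde\zeta_\mu}+O(\omega^2/\sqrt p).$$

For $f=e^{i(\alpha U+\beta U')}$ with $\alpha,\beta$ fixed, independence therefore yields

$$\mathbb E[Uf]=i(\alpha|b|^2+\beta\,b\cdot z)\,\mathbb Ef+O(\tau).$$

Second moments are bounded, so the limiting characteristic function satisfies $\partial_\alpha\chi=-(\alpha+\rho\beta)\chi$. Hence $\chi=e^{-(\alpha+\rho\beta)^2/2}\chi_0(\beta)$, which is (11).

By uniform integrability, (11) gives $z\cdot(h-\psi(t)y)\to0$. Since $z$ is arbitrary and $h\perp\mathbf 1$, this proves (a).

For (b), take $z=x$. Both values of $\sigma$ have probability bounded below, so $t'$ is bounded by Chebyshev's inequality. In the limit, $(t+\mathcal G)(t'+\rho\mathcal G+V)\ge0$ almost surely. Since $\mathcal G$ has full support and is independent of $V$, this forces $\rho\ge0$ and $V=\rho t-t'$. Thus $V=0$.

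The limit of $x\cdot\zeta$ has variance one. If $x$ is flat, this is (11) with $x$ in place of $y$. If $L\ge K/3$, it follows from the bounded fourth moment of $x\cdot\tilde\zeta$. Hence $\rho=1$. □

Given $W$, define the gain and the two directions of neuron $i$ by

$$\lambda_i:=\frac{|\Pi w_i|}{N\sqrt K},\qquad y_i:=\frac{\Pi w_i}{|\Pi w_i|},\qquad x_i:=\frac{\Pi\phi_i}{|\Pi\phi_i|}.$$

These do not depend on $L$. Neurons of zero gain are omitted. At order $L$, put $h_i:=\mathbb E_A[\sigma_i\zeta]$ and define $t_i$ by $w_i\cdot\mathbf 1_A=s\sqrt p\,|\Pi w_i|\,(t_i+y_i\cdot\zeta)$.

**Lemma 3** (Sum rules). *A $\delta$-code at order $L$ satisfies*

$$\sum_i\lambda_i\,\mathbb E_A|t_i+y_i\cdot\zeta|\le\frac{1+\delta}s, \tag{12}$$

$$\Big\|\sum_i\lambda_i\,y_ih_i^\top-\frac sK\Pi\Big\|_F\le\frac\delta{\sqrt K}. \tag{13}$$

*Proof.* By (6), $N^{-1}\sum_i|w_i\cdot\mathbf 1_A|=Z\cdot\mathbf 1_A$, whose mean is at most $(1+\delta)\sqrt L$. This gives (12). The matrix in (13) equals $K^{-1/2}\,\mathbb E_A[\Pi(Z-a)\zeta^\top]$, and we apply Bessel's inequality to each of its rows. □

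The accuracy of the read-out enters the lower bounds only through this lemma, which needs only $\mathbb E_A|Z-a|^2\le\delta^2$. Call a neuron *$\tau$-regular* if $y_i$ is $\tau$-flat and either $x_i$ is $\tau$-flat or $L\ge K/3$.

**Lemma 4** (Isotropy). *For every $\eta\in(0,1)$ there is $\tau>0$ with the following property. Let $W$ be a $\tau$-code at an order $1/\tau\le L\le K/2$, and let the neurons that are not $\tau$-regular have total gain at most $\tau$. Let $B$ be symmetric, with $\|B\|\le1$ and $|\operatorname{tr}B\Pi|\le1$. Then the neurons with $x_i^\top Bx_i\ge-\eta$ have total gain at least $\eta/5$.*

*Proof.* Put $\kappa=\eta/100$ and take $\tau\le\kappa$ from Lemma 2. Let $J$ be the set of regular neurons with $|t_i|\le1/\kappa$. By (12) and Jensen's inequality, $\sum_i\lambda_i|t_i|\le3$, so the gain outside $J$ is at most $4\kappa$. Put $\omega_i=\psi(t_i)\lambda_i\le\lambda_i$ and $\Omega=\sum_J\omega_i$.

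Let $B'$ be symmetric with $\|B'\|\le1$. On $J$, Lemma 2 gives $|y_i^\top B'h_i/\psi(t_i)-x_i^\top B'x_i|\le3\kappa$. Outside $J$ we use $|h_i|\le1$. Pairing (13) with $B'$ gives

$$\Big|\sum_J\omega_i\,x_i^\top B'x_i-\frac sK\operatorname{tr}B'\Pi\Big|\le5\kappa+3\kappa\Omega.$$

The choice $B'=I$ shows that $1/2\le\Omega\le4/3$. The choice $B'=B$ then shows that $\sum_J\omega_ix_i^\top Bx_i\ge-10\kappa$.

Let $\omega_*$ be the $\omega$-mass of the neurons of $J$ with $x_i^\top Bx_i\ge-\eta$. The last sum is at most $\omega_*-\eta(\Omega-\omega_*)\le2\omega_*-\eta/2$. Hence $\omega_*\ge\eta/5$. □

The remaining two lemmas supply regularity. The first does so deterministically, by comparing orders.

**Lemma 5** (Complete codes are flat). *For small $\delta>0$ and $K\ge K_0(\delta)$, every complete $\delta$-code satisfies $\sum_i\lambda_i\|y_i\|_\infty\le C\sqrt\delta$, with $C$ absolute.*

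*Proof.* All orders used below exceed a positive multiple of $K$ that depends only on $\delta$. Lemma 1 therefore lets us replace $y_i\cdot\zeta$ by $Y_i:=y_i\cdot\tilde\zeta$, with $L^1$ error at most $\delta$.

*Step 1: the total gain.* Take $L=\lfloor K/2\rfloor$. Then $\mathbb EY_i^4\le3$, so $\mathbb E|t+Y_i|\ge\frac12\mathbb E|Y_i|\ge1/(2\sqrt3)$ for every $t$. By (12), $\sum_i\lambda_i\le C$.

*Step 2: a nearly empty scale.* Consider the disjoint windows $(\delta^{2j+2},\delta^{2j}]$, for $1\le j\le\lceil\delta^{-2}\rceil$. For a given window, write $y_i=b_i+m_i+r_i$, collecting the coordinates whose modulus is below, inside and above it. For some $j$ we have $\sum_i\lambda_i|m_i|^2\le C\delta^2$, and hence $\sum_i\lambda_i|m_i|\le C\delta$. Fix this $j$.

*Step 3: sparse mixtures see only $b_i$.* Take $L=\lceil\delta^{4j+2}K\rceil$. Since $\|r_i\|_1\le\delta^{-2j}$, we have $\mathbb E|r_i\cdot\tilde\zeta|\le C\delta$. Since $\|b_i\|_\infty\le\delta\sqrt p$, the central limit bound gives

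$$\mathbb E|Y_i|\le\sqrt{2/\pi}\,|b_i|+|m_i|+C\delta.$$

The trace of (13) gives $\sum_i\lambda_i\,y_i\cdot h_i\ge1-C\delta$, and $y_i\cdot h_i\le\mathbb E_A|y_i\cdot\zeta|$. Therefore

$$\sqrt{2/\pi}\,\sum_i\lambda_i|b_i|\ge1-C\delta. \tag{14}$$

*Step 4: denser mixtures also see the largest coordinate.* Take $L=\lceil\delta K\rceil$. We claim that, for every $t$,

$$\mathbb E|t+Y_i|\ge\sqrt{2/\pi}\,|b_i|+\tfrac12\sqrt\delta\,\|y_i\|_\infty-C\delta. \tag{15}$$

Replace $b_i\cdot\tilde\zeta$ by $|b_i|\mathcal G$, at cost $C\delta$. The function $\Gamma(v):=\mathbb E\big|v+|b_i|\mathcal G\big|$ satisfies $\Gamma(v)\ge\max(\Gamma(0),|v|)$, with $\Gamma(0)=\sqrt{2/\pi}\,|b_i|\le1$. If $y_i=b_i$, then $\|y_i\|_\infty\le\delta^4$ and (15) follows.

Otherwise, condition on all coordinates outside $b_i$ except a largest one. The argument of $\Gamma$ then takes two values, at least $\|y_i\|_\infty/\sqrt p$ apart, each with probability at least $p$. The mean of $\Gamma$ is thus at least $\Gamma(0)+p\,(\|y_i\|_\infty/(2\sqrt p)-1)$, which proves (15).

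At this order the right side of (12) is at most $1+C\delta$. Sum (15) against $\lambda_i$ and subtract (14). □

At a single order we use the randomness of the row instead. The doubling argument below is in the spirit of the dyadic arguments of ordinal embedding (see Ellenberg & Jain, 2019).

**Lemma 6** (Typical rows). *Assume the hypotheses of Theorem 3. For every $\tau>0$ there are $L_0$ and $c>0$ such that, for $L\ge L_0$, a row $\phi\sim\mathcal N(0,G)$ has the following properties with probability at least $1-e^{-cR}$.*

*(a) The vector $x=\Pi\phi/|\Pi\phi|$ is $\tau$-flat, and $x^\top(G-I)x\ge1/(4\Lambda)$.*

*(b) If $(w\cdot\mathbf 1_A)(\phi\cdot\mathbf 1_A)>0$ for all $A$ of order $L$, then $y=\Pi w/|\Pi w|$ is $\tau$-flat.*

*Proof. Step 1: the event.* Put $\ell=\ln(1+K/L^2)$ and $u=8+\lfloor\sqrt{\ell/(2\Lambda)}\rfloor$. Call the intervals $(j-1,j)$, for $-u<j\le u$, bins. For a small $\varepsilon_0$ and a large $Q=Q(\varepsilon_0)$ we require:

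1. Every bin contains at least $2L$ coordinates of $\phi$, and every bin inside $(-8,8)$ contains at least $c_0K$, where $c_0=c_0(\Lambda)$.
2. $\|\phi\|_\infty\le Lu/8$.
3. Each of $|\mathbf 1\cdot\phi|$, $\big||\phi|^2-K\big|$ and $\sum_\mu(|\phi_\mu|-Q)_+^2$ is at most $\varepsilon_0K$, and $\phi^\top(G-I)\phi\ge K/(2\Lambda)$.

Note that $R$ increases with $L$ and that $R\le\min(L\sqrt K,K)$. Since $\mathbb E\,\phi^\top(G-I)\phi=\|G-I\|_F^2$, Gaussian concentration for Lipschitz functions and quadratic forms shows that condition 3 fails with probability at most $e^{-cK}$. Condition 2 fails with probability at most $2Ke^{-R/(256\Lambda)}$, which is at most $e^{-cR}$ when $L_0$ is large.

For condition 1, write $\phi=\phi^0+\Lambda^{-1/2}\phi^1$, with $\phi^1$ standard Gaussian and independent of $\phi^0$. Outside an event of probability $e^{-cK}$ we have $|\phi^0|^2\le2K$, so at least half the coordinates of $\phi^0$ lie in $[-2,2]$. Given $\phi^0$, each corresponding coordinate of $\phi$ falls in a specified bin independently, with probability at least $ce^{-\Lambda(u+2)^2/2}\ge c'e^{-\ell/2}$. The expected count is at least $c\min(L\sqrt K,K)\gg L$, and at least $cK$ for the central bins. Chernoff's bound and a union bound give failure probability at most $e^{-cR}$.

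*Step 2: comparison of sums.* Write $\phi(S)=\sum_{\mu\in S}\phi_\mu$. Suppose that $|S|=|S'|=k\le L/4$, that both sums have modulus at most $Lu/4$, and that $\phi(S)\ge\phi(S')+2$. We claim that $w(S)>w(S')$.

Choose a set $U$ of $L-k$ coordinates in the lowest bin. Move its elements upwards, one bin at a time, until all lie in the highest bin. Condition 1 allows us to avoid $S\cup S'$ throughout. The sum $\phi(U)$ goes from below $-Lu/4$ to above $Lu/4$ in steps smaller than 2, so at some stage $-\phi(S)<\phi(U)<-\phi(S')$. Then $w(S\cup U)>0>w(S'\cup U)$, proving the claim.

In particular $\Pi w\ne0$. The claim also holds for $\hat w:=\sqrt K\,y$, because $|S|=|S'|$.

*Step 3: linear growth.* The coordinates of $\hat w$ have mean square one. Each central bin therefore contains at least $c_0K/2\ge L$ coordinates with $|\hat w_\mu|\le C_1:=\sqrt{2/c_0}$. Call them anchors, and put

$$H(v):=C_1+\max\{\hat w_\mu:\phi_\mu<v\}.$$

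Comparison with an anchor in $(7,8)$ gives $H(5)\le2C_1$.

Next let $5\le j\le u$ and $2\le k\le L/4$, and let $\phi_\mu<k(j-1)-2$. Take for $S$ any $k$ coordinates in $(j-1,j)$, and for $S'$ the coordinate $\mu$ together with $k-1$ other anchors in $(-1,0)$. Step 2 applies and gives

$$H\big(k(j-1)-2\big)\le k\,H(j). \tag{16}$$

With $k=2$, induction gives $H(4+2^n)\le2^{n+1}C_1$ as long as $4+2^{n-1}\le u$. Hence $\hat w_\mu\le C(1+|\phi_\mu|)$ when $\phi_\mu<u$, and $H(u)\le Cu$.

If $u\le\phi_\mu\le Lu/8$, use (16) with $j=u$ and $k=\lceil3\phi_\mu/(2u)\rceil$. This is admissible for $L\ge16$ and gives $\hat w_\mu\le C\phi_\mu$. Repeating the argument for $(-\phi,-w)$, we obtain

$$\sqrt K\,|y_\mu|\le C(1+|\phi_\mu|)\quad\text{for all }\mu,$$

with $C$ depending only on $\Lambda$. By condition 3, $x$ obeys the same bound.

*Step 4: conclusion.* For $L_0$ large, a coordinate of $x$ or $y$ of modulus above $\tau\sqrt p$ must have $|\phi_\mu|\ge2Q+1$. Then $1+|\phi_\mu|\le2(|\phi_\mu|-Q)$, so such coordinates carry squared norm at most $C\varepsilon_0$. For small $\varepsilon_0$ both vectors are therefore $\tau$-flat. Condition 3 also gives $|x-\phi/\sqrt K|\le C\varepsilon_0$, and hence $x^\top(G-I)x\ge1/(4\Lambda)$. □

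### A.2 Proof of Theorem 1

Let $w\sim\mathcal N(0,X)$ be a row of $W$ and let $\sigma''(A)=\operatorname{sign}(w\cdot\mathbf 1_A)$.

*Step 1: two label sets.* Put $k(A,A'):=\mathbb E_w[\sigma''(A)\sigma''(A')]$. The arcsine identity gives $|k(A,A')|\le C|a(A)^\top Xa(A')|$. The eigenvalues of $\mathbb E_Aaa^\top$ are $p$, once, and $s^2/K$. For independent $A,A'$, therefore,

$$\mathbb E\,k(A,A')^2\le C(p^2+1/K)\le C/K. \tag{17}$$

*Step 2: one neuron.* Let $e(A)$ be uniformly bounded, independent of $w$, and tend to one in probability. We claim that

$$\mathbb E_w\Big|K\,\mathbb E_A[e\,\sigma''a]-\sqrt{2/(\pi\bar x)}\;w\Big|^2=o(K). \tag{18}$$

The component of $K\mathbb E_A[e\sigma''a]$ along $\mathbf 1$ has mean square $K^2p\,\mathbb E[e(A)e(A')k(A,A')]$. By (17) this is at most $CL\sqrt K=o(K)$.

The orthogonal component is $s\sqrt K\,\mathbb E_A[e\sigma''\zeta]$, and Bessel's inequality lets us replace $e$ by one. By Markov's inequality, $y=\Pi w/|\Pi w|$ is $\tau$-flat with high probability for each fixed $\tau$. The associated bias $t$ is $O_{\mathbb P}(\sqrt p)$, and $y-w/\sqrt{K\bar x}\to0$ in mean square. Lemma 2(a) and $|h|\le1$ now give (18).

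*Step 3: the two phases.* With $X=G$ and $e=1$, (18) shows that $K$ times row $i$ of the positive phase is $\sqrt{2/\pi}\,\phi_i$, up to mean-square error $o(K)$.

Row $i$ of the negative phase is $N^{-1}\sum_jC_{ij}w_j$, where $C_{ij}=\mathbb E_A[\sigma_i''\sigma_j'']$. For $j\ne i$, (17) gives $\mathbb EC_{ij}^2\le C/K$. Since $|C_{ij}|\le1$ and $|w_j|^2$ has an exponential tail beyond $CK$, we get $\mathbb E[C_{ij}^2|w_j|^2]\le C$. Given $w_i$, the terms with $j\ne i$ are independent, with mean

$$\sqrt{\tfrac2\pi}\;\mathbb E_A\Big[\sigma_i''\frac{Xa}{\sqrt{a^\top Xa}}\Big]=\sqrt{\tfrac2{\pi\bar x}}\;X\,\mathbb E_A[e\,\sigma''_ia],\qquad e:=\sqrt{\frac{\bar x}{a^\top Xa}}.$$

The row differs from this mean by $O(1/N+K/N^2)=o(1/K)$ in mean square. By Lemma 1, $e\to1$ in probability. By (18), $K$ times the row is $\frac2\pi Xw_i/\bar x$, up to mean-square error $o(K)$. Since $w_i=M^\top\phi_i$, this proves (4).

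*Step 4: the zero.* Suppose that $MX=\lambda I$ with $\lambda=\sqrt{\pi/2}\,\bar x$. Then $M=\lambda X^{-1}$ is symmetric and positive definite, and $M^2GM=\lambda I$ gives $G=\lambda M^{-3}$. Thus $M=\lambda^{1/3}G^{-1/3}$ and $\bar x=\lambda^{2/3}\operatorname{tr}G^{1/3}/K$, which is (5). The converse follows by substitution. □

### A.3 Proof of Theorem 2 and of the Corollary

*Part (i).* Put $\gamma=\operatorname{tr}G^{-1}/K$, $q=e^{-D(G)-\varepsilon K/2}$ and $S=\{\theta:\theta^\top G^{-1}\theta\le e^\varepsilon\gamma\}$. By (10), $f_G\ge q$ on $S$. By concentration on the sphere, the complement of $S$ has uniform measure at most $e^{-cK}$.

Let $m_K=\int|\theta_1|\,d\theta\ge(2K)^{-1/2}$, and define

$$w_i:=\frac{\mathbf 1_S(\hat\phi_i)}{m_K\,f_G(\hat\phi_i)}\,\hat\phi_i,\qquad \hat\phi_i:=\phi_i/|\phi_i|.$$

Then $|w_i|\le\sqrt{2K}/q$ and $\mathbb E|w_i|^2\le2K/q$. By rotation invariance,

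$$\mathbb E[w_i\sigma_i(A)]=\frac1{m_K}\int_S\theta\,\operatorname{sign}(\theta\cdot a)\,d\theta=a+O(\sqrt Ke^{-cK}).$$

By Bernstein's inequality, a coordinate of $Z(A)$ deviates from its mean by more than $\delta/(2\sqrt K)$ with probability at most $2\exp(-cNq\delta^2/K^2)$. Since $Nq\ge e^{\varepsilon K/2}$, a union bound over the at most $K2^K$ pairs $(\mu,A)$ gives $|Z(A)-a(A)|<\delta$ for all $A$.

Markov's inequality gives $\|W\|_F^2/(NK)<e^{D(G)+\varepsilon K}$ with high probability. Adding a sufficiently small positive multiple of $\Phi$ preserves both strict inequalities. It makes every row a positive multiple of $\phi_i$, so (6) holds.

*Part (ii).* Let $G'$ be the compression of $G$ to $\mathbf 1^\perp$, and put $\gamma'=\operatorname{tr}G'^{-1}/(K-1)$. Define $D(G')$ by (7) in dimension $K-1$. By interlacing, the spectrum of $G'$ lies in $[\Lambda^{-1},\Lambda]$ and $D(G')=D(G)+O(1)$.

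Let $B=(G'^{-1}-\gamma'I)/\Lambda$ on $\mathbf 1^\perp$, extended by $B\mathbf 1=0$. Then $\|B\|\le1$ and $\operatorname{tr}B\Pi=0$. Call neuron $i$ rare if $x_i^\top Bx_i\ge-\eta$, a property of $\Phi$ alone. A rare neuron has $x_i^\top G'^{-1}x_i\ge\gamma'(1-\Lambda^2\eta)$. The vector $x_i$ has density $f_{G'}$, so (10) gives

$$\mathbb P(i\text{ is rare})\le e^{-D(G')}(1-\Lambda^2\eta)^{-(K-1)/2}\le e^{-D(G)+\varepsilon K/3}$$

for a small $\eta=\eta(\varepsilon,\Lambda)$. By Markov's inequality, with high probability the number $n_*$ of rare neurons satisfies

$$n_*\le Ne^{-D(G)+2\varepsilon K/3}. \tag{19}$$

Take $\tau$ from Lemma 4 and $L=\lfloor K/2\rfloor$. Every neuron with $\|y_i\|_\infty\le\tau/2$ is $\tau$-regular. In a complete $\delta$-code, the other neurons have total gain at most $2C\sqrt\delta/\tau$, by Lemma 5. Choose $\delta\le\tau$ so small that this is at most $\tau$.

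By Lemma 4, the rare neurons then have total gain at least $\eta/5$. Thus $n_*\ge1$, and the Cauchy-Schwarz inequality gives

$$\frac{\|W\|_F^2}{NK}\ge N\sum_{i\text{ rare}}\lambda_i^2\ge\frac{\eta^2}{25}\,\frac N{n_*}.$$

Both inequalities of (8) now follow from (19). □

*Proof of Corollary 1.* Since $\sigma^\top Wa\le\sigma''^\top Wa\le N|T|$, one step of (3) increases $\|W\|_F^2/N$ by at most

$$2\epsilon(|T|-|T|^2)+\epsilon^2(1+|T|)^2\le\epsilon\,(1+4|T|-|T|^2)\le5.$$

Compare with the second inequality of (8). □

### A.4 Proof of Theorem 3

*Non-existence.* Put $\eta=1/(5\Lambda^2)$ and $B=(I-G)/\Lambda$. Then $\|B\|\le1$ and $\operatorname{tr}B=0$, so $|\operatorname{tr}B\Pi|\le1$. Take $\tau\le1/2$ from Lemma 4, set $\delta_0=\tau$, and take $L_0\ge1/\tau$ from Lemma 6.

If $L\ge L_0$ and $N\le e^{cR}$ with $c$ small, then with high probability every row has the properties of Lemma 6. Every neuron of a $\delta$-code would then be $\tau$-regular and satisfy $x_i^\top Bx_i\le-1/(4\Lambda^2)<-\eta$. This contradicts Lemma 4.

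If $L<L_0$, the sum in (13) has rank at most $N$, so $(K-1-N)s^2/K^2\le\delta^2/K$. Hence $N\ge K/3$. Since $R\le L_0^2\ln(1+K)$, the claim follows after decreasing $c$.

*Existence.* If $L>\sqrt K$, then $R\ge K\ln2$ while $D(G)\le K\ln\Lambda$, and Theorem 2(i) applies. Let $L\le\sqrt K$, put $u^2=2\ln(1+K/L^2)$, and define

$$E_\mu:=\{\phi:\ Lu<\phi_\mu<Lu+1,\ \ |\phi_\nu|\le u\text{ for all }\nu\ne\mu\}.$$

On $E_\mu$, every set of order $L$ that contains $\mu$ has a positive sum.

Write $\phi=(v,\phi')$, with $v=\phi_\mu$, and let $P$ be the density of $\mathcal N(0,G)$. Put

$$F_\mu(\phi):=\mathbf 1_{E_\mu}(\phi)\,\min\Big\{1,\frac{P(v,-\phi')}{P(v,\phi')}\Big\},\qquad q_\mu:=\mathbb EF_\mu(\phi).$$

The measure with density $F_\mu P$ is invariant under $\phi'\mapsto-\phi'$. Consequently, for every $A$ of order $L$,

$$\mathbb E\big[F_\mu(\phi)\operatorname{sign}(\phi\cdot\mathbf 1_A)\big]=q_\mu\,\mathbf 1\{\mu\in A\}. \tag{20}$$

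To bound $q_\mu$, put $U=\sum_{\nu\ne\mu}(G^{-1})_{\mu\nu}\phi_\nu$. For $v>0$,

$$\min_\pm P(v,\pm\phi')\ge P(0,\phi')\,e^{-\Lambda v^2/2-v|U|}.$$

Here $\sqrt{2\pi}\,P(0,\phi')$ is the density of $\phi'$ given $\phi_\mu=0$. Under this centred Gaussian law the coordinates have variance at most one, and $U=(G^{-1}\phi)_\mu$ has variance at most $\Lambda$. By Šidák's inequality, the event $\{\|\phi'\|_\infty\le u,\ |U|\le\sqrt\Lambda\}$ has probability at least $\frac12(1-e^{-u^2/2})^K\ge\frac12e^{-L^2}$. Since $L^2u^2=2R$ and $L^2\le R/\ln2$, integration over $v$ gives $q_\mu\ge e^{-C'R}$.

Set $w_i^\mu:=F_\mu(\phi_i)/(q_\mu\sqrt L)$. By (20), $Z(A)$ has mean exactly $a(A)$, and the entries of $W$ are at most $e^{C'R}$. If $N\ge K^3e^{2C'R}$, Hoeffding's inequality and a union bound give $|Z(A)-a(A)|\le\delta/2$ for all $A$, except with probability $2K2^Ke^{-K^2\delta^2/8}$. Since $R\ge\ln(1+K)$, the condition $N\ge e^{CR}$ suffices.

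Finally, $w_i\cdot\mathbf 1_A\ge0$, with strict inequality only when $\sigma_i(A)=+1$. Adding a sufficiently small positive multiple of $\Phi$ gives every field the sign required by (6) and keeps the read-out error below $\delta$. □
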